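# Error Accumulation and a Critical Horizon in Iterative Learning Model Predictive Control with Neural Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hashimoto, Hashimoto, Kishida and Takai proposed an iterative learning model predictive control (MPC) scheme whose terminal set and cost come from a learned certificate. They showed that one iteration raises the cost by at most a quantity $\varepsilon$ proportional to the residuals of the certificate. We study how far this guarantee can be improved for the unconstrained single integrator with quadratic cost in dimension at least two. The answer depends on the horizon $N$ and on the discounted optimal closed-loop pole $b\in(0,1)$. If $b^{2N}(1+b^2)\ge1$, exact certificates can produce any strictly decreasing positive sequence of optimality gaps below a fixed level. Certificates with arbitrarily small residuals can then add almost $\varepsilon$ at every iteration until that level is reached. For long horizons, in contrast, every admissible certificate contracts the gap up to an error of order $\varepsilon$, without convexity or smoothness. We determine the worst-case contraction factor up to a shift of the horizon by one step. Contraction sets in within two steps of $N=\ln(1+\sqrt2)/\ln(1/b)$. The certificates in our lower bounds are constructed, not trained. On a bounded domain and over finitely many iterations, tanh networks reproduce their behavior to any accuracy.

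## I. Introduction

Model predictive control of a repeated task can use earlier executions to design its terminal components. The learning MPC of Rosolia and Borrelli [2] stores every visited state with its cost-to-go. Hashimoto et al. [1] replace this table by a neural certificate, which turns the online problem into an ordinary nonlinear program. The certificate is retrained after each execution. It must satisfy a Bellman inequality up to a residual $\delta_1$, and the reverse inequality along the latest trajectory up to a residual $\delta_2$. With discount factor $\gamma$ and horizon $N$, Theorem 3 of [1] bounds the cost of iteration $j$ by
$$J^j\le J^{j-1}+\varepsilon,\qquad \varepsilon=\frac{\gamma^N(\delta_1+\delta_2)}{1-\gamma}.$$

This bound leaves two questions open. Can the error $\varepsilon$ be incurred again at every iteration? Must the scheme make progress when the certificates are exact? We show that both answers change with the horizon, even for a single integrator with quadratic cost and no constraints.

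**Related works on iterative learning MPC:** For linear-quadratic problems with the terminal cost obtained by convex interpolation of the data, Rosolia et al. [3] prove strict improvement and optimality of fixed points under a constraint qualification. They also exhibit a suboptimal fixed point caused by input saturation. The recent work [4] treats stagnation caused by obstacles and competing routes. Our examples have neither saturation nor obstacles. Their failure comes only from the freedom that the conditions of [1] leave to the certificate.

**Related works on performance bounds:** Li et al. [5] give contraction-type bounds for quadratic terminal costs. For a general terminal cost satisfying the Bellman inequality, their Proposition 13 bounds the closed-loop gap by the gap of the MPC optimal value, with factor one. On our plant we determine when this factor can be reduced, and by how much. Approximate policy iteration has a long-run error proportional to its uniform evaluation error, and tight examples are known [6], [7]. That theory does not apply here, because the certificate is tied to the previous cost along one trajectory only. Indeed, we obtain a long-run error that does not vanish with the residuals. The form of Theorem 1 is borrowed from the theorem that any nonincreasing convergence curve is possible for GMRES [8].

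**Contributions:** Unless stated otherwise, the results concern the plant (1) below, in dimension $n\ge2$, with the pole $b$ defined there.

First, suppose that $b^{2N}(1+b^2)\ge1$. We show that exact certificates can realize any strictly decreasing positive sequence of sufficiently small gaps. With small residuals, the bound of [1] can be nearly attained at every iteration, up to a level independent of the residuals (Theorem 1). Fitting the certificate to exponentially many recent trajectories slows this accumulation but does not stop it.

Second, we prove that every admissible certificate contracts the gap, up to an error of order $\varepsilon$, once $N$ exceeds a critical horizon (Theorem 2). A version with unspecified constants holds for all controllable unconstrained linear plants with positive definite quadratic cost (Proposition 1).

Lastly, we show that the contraction factor and the critical horizon are optimal up to one step of the horizon (Theorem 3). This lower bound persists for any finite number of iterations if the initial gap is small enough. Corollary 1 transfers finite portions of both lower bounds to tanh networks on a bounded domain.

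## II. Preliminaries

### A. System Description

We consider
$$x_{t+1}=x_t+u_t,\qquad \ell(x,u)=q|x|^2+|u|^2,\tag{1}$$
with $q>0$, discount factor $\gamma\in(0,1)$, goal state $0$ and a fixed initial state $x_s$ with $|x_s|=1$. There is no obstacle and no input constraint. The state domain is $\mathcal X=\mathbb R^n$, except in Corollary 1. Let $P>0$ solve $P=q+\gamma P/(1+\gamma P)$, and put
$$a=\frac1{1+\gamma P},\qquad b=\sqrt\gamma\,a,\qquad\theta=b^2.$$
The optimal closed loop is $x_{t+1}=ax_t$, and the optimal cost from $x$ is $P|x|^2$; see (5).

At iteration $j\ge1$ and current state $x_0$, the controller computes a global minimizer of
$$\sum_{k=0}^{N-1}\gamma^k\ell(x_k,u_k)+\gamma^NV^{j-1}(x_N)\quad\text{s.t. (1)},\ \ x_k\in\mathcal X,\ \ x_N\in\mathcal S^{j-1},\tag{2}$$
and applies its first input. Here $\mathcal S^j=\{x\in\mathcal X:V^j(x)\le c\}$ for a constant $c>0$. The closed-loop trajectory from $x_s$ is $(x^j_t,u^j_t)_{t\ge0}$. Its discounted cost is $J^j$, and its *gap* is $g_j=J^j-P$. Trajectory $0$ is given and has finite cost.

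**Definition 1.** A finite or infinite run of this scheme is *admissible*, with residuals $\delta_1,\delta_2\ge0$ and memory $m\ge1$, if the $V^j$ are continuous and there are continuous policies $\pi^j$ such that, with $F^j(x)=x+\pi^j(x)$,
$$
\begin{aligned}
&V^j(0)=0,\qquad V^j(x)>0\quad(x\ne0),&&\text{(3a)}\\
&V^j(F^j(x))\le V^j(x)\quad(x\in\mathcal X),&&\text{(3b)}\\
&\ell(x,\pi^j(x))+\gamma V^j(F^j(x))\le V^j(x)+\delta_1\quad(x\in\mathcal X),&&\text{(3c)}\\
&V^j(x^l_t)\le\ell(x^l_t,u^l_t)+\gamma V^j(x^l_{t+1})+\delta_2\quad(t,l\ge0,\ j-m<l\le j),&&\text{(3d)}\\
&\mathcal S^j\text{ contains all earlier }\mathcal S^l\text{ and the trajectories }0,\dots,j.&&\text{(3e)}
\end{aligned}
$$

**Remark 1.** For $m=1$, these are the certificate assumptions of [1], including its condition (9e), with constant residual bounds and $\mathcal X_{\rm safe}=\mathcal S^j$. A larger $m$ models a replay buffer holding the latest $m$ trajectories.

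### B. Goal of this paper

Let $\hat g_j=\min\{g_l:\max(0,j-m)\le l<j\}$. The bound of [1], applied to each stored trajectory, reads
$$g_j\le\hat g_j+\varepsilon.\tag{4}$$
We ask what admissibility implies about the gaps beyond (4).

## III. Proposed Construction

We first rewrite (2) in coordinates centered on the optimal trajectory. We then build certificates from prescribed families of terminal states.

### A. MPC Formulation

Completing the square gives
$$\ell(x,x'-x)+\gamma P|x'|^2-P|x|^2=a^{-1}|x'-ax|^2.\tag{5}$$
Define $X_t(y)=a^t(x_s+\sqrt{\gamma a}\,b^{-t}y)$ and write $x_t=X_t(y_t)$. Multiplying (5) by $\gamma^t$ and summing, we find that the gap of a trajectory is
$$\sum_{t\ge0}|v_t|^2,\qquad\text{where}\quad y_{t+1}=by_t+v_t,\quad y_0=0.\tag{6}$$
The boundary term $\gamma^tP|x_t|^2$ tends to zero if either the cost or this sum is finite. We call $y$ the *response* to $v$.

For a certificate $V$, set
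$$U_t(y)=\gamma^t\big(V(X_t(y))-P|X_t(y)|^2\big),\qquad G_t=\sum_{k=0}^{t-1}\theta^k,\qquad G=G_N.$$
The cheapest $N$-step connection from $y_t$ to $z$ uses the inputs $b^{N-1-k}(z-b^Ny_t)/G$, $0\le k<N$. Thus the cheapest connections are exactly those whose inputs are multiplied by $1/b$ at each step. Problem (2) amounts to minimizing the *score*
$$|z-b^Ny_t|^2/G+U_{t+N}(z)\tag{7}$$
over the $z$ with $V(X_{t+N}(z))\le c$. If $z_t^*$ is the chosen minimizer, then
$$v_t=b^{N-1}d_t/G,\qquad d_t=z^*_t-b^Ny_t.\tag{8}$$

Conditions (3c) and (3d) become, respectively,
$$
\begin{aligned}
U_t(z)&\ge|z'-bz|^2+U_{t+1}(z')-\gamma^t\delta_1,&&\text{(9a)}\\
U_t(y^l_t)&\le|v^l_t|^2+U_{t+1}(y^l_{t+1})+\gamma^t\delta_2,&&\text{(9b)}
\end{aligned}
$$
where $z'$ is the successor of $z$ under the policy.

### B. Construction of terminal set and cost

A *track* is a sequence of positions $z_t\in\mathbb R^n$ and labels $\lambda_t\in\mathbb R$, present at all times from some starting time on. Its score at time $t$ is $|z_{t+N}-b^Ny_t|^2/G+\lambda_{t+N}$. Tracks play the role of the stored trajectories of [2], but they need not have been executed. We require
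$$\lambda_t\ge|z_{t+1}-bz_t|^2+\lambda_{t+1}-\gamma^t\delta_1,\qquad|z_t|\le\zeta b^t,\qquad|\lambda_t|\le\zeta^2\theta^t.\tag{10}$$

**Lemma 1.** There are $\zeta>0$ and $\bar a<1$, depending only on $q,\gamma,N$, with the following property. Consider a family of tracks satisfying (10), with finitely many present at each time. Then there are continuous $V,\pi$ satisfying (3a)–(3c), with $\{V\le4(P+1)\}=\{|x|\le2\}$, such that the following hold for $c=4(P+1)$.

1. If a track is at $z$ at time $t$, then $U_t(z)$ is the smallest label of such a track.
2. If $|y_t|\le\zeta b^t$ and some track is present at time $t+N$, the minimizers of (7) are the positions of the tracks of smallest score.
3. From any $|x_0|\le2$, every solution of (2) has $|x_k|\le\bar a|x_0|$ for $1\le k\le N$.

*Proof.* The constants in $O(\cdot)$ depend only on $q,\gamma,N$, and $\zeta$ is taken small enough throughout.

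Call $\nu=(t,z)$ a node if some track is at $z$ at time $t$. Let $\lambda_\nu$ be the smallest label there, and let $\nu'$ be the next node on a track with that label. Put
$$p_\nu=X_t(z)=a^t(x_s+O(\zeta)),\qquad V_\nu=P|p_\nu|^2+\gamma^{-t}\lambda_\nu=(P+O(\zeta^2))|p_\nu|^2.$$
By (5) and (10),
$$\ell(p_\nu,p_{\nu'}-p_\nu)+\gamma V_{\nu'}\le V_\nu+\delta_1,\qquad0<V_{\nu'}<V_\nu<(P+1)|p_\nu|^2.\tag{11}$$
The points $p_\nu$ are distinct and accumulate only at $0$. Choose disjoint closed balls $B_\nu$ centered at them, with radii at most $\zeta a^t$.

Set $V(x)=(P+1)|x|^2$ and $F(x)=ax$ outside the balls. On $B_\nu$, set
$$V(x)=\min\{(P+1)|x|^2,\ V_\nu+L_\nu|x-p_\nu|\},\qquad F(x)=(1-\chi_\nu(x))ax+\chi_\nu(x)p_{\nu'}.$$
Here $\chi_\nu:B_\nu\to[0,1]$ is continuous, equals $1$ on the concentric ball of half the radius, and vanishes on the boundary. Let $\pi(x)=F(x)-x$ and $H=1/(\gamma aG)$.

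Take $L_\nu$ so large that the second entry of the minimum exceeds the first outside the smaller ball. Also take it larger than the Lipschitz constants on $B_\nu$ of
$$x\mapsto\ell(x,p_{\nu'}-x)\qquad\text{and}\qquad x\mapsto H|x-a^Nx_0|^2-P|x|^2\quad(|x_0|\le2).$$
Then $V$ and $F$ are continuous, $V(x)\le(P+1)|x|^2$, and $|F(x)-ax|=O(\zeta)|x|$. Condition (3a), statement 1 and the formula for the sublevel set follow.

Where $V(x)=(P+1)|x|^2$ and $x\ne0$, we have $|F(x)|<|x|$, so $V(F(x))<V(x)$. At such points (5) gives
$$\ell(x,\pi(x))+\gamma V(F(x))\le(P+\theta+O(\zeta))|x|^2\le V(x).$$
At all other nonzero points, $F(x)=p_{\nu'}$ and $V(x)=V_\nu+L_\nu|x-p_\nu|$ for some $\nu$. There (11) and the choice of $L_\nu$ give (3c) and $V(F(x))<V(x)$. This proves (3b) and (3c).

At the current state $x_0$, the score of a terminal state $x$ is a positive multiple of
$$\Phi(x)=H|x-a^Nx_0|^2+V(x)-P|x|^2\le H|x-a^Nx_0|^2+|x|^2.$$
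A minimizer at which equality holds also minimizes the right side. It is then $Ha^Nx_0/(H+1)$, with value $Ha^{2N}|x_0|^2/(H+1)$. By the choice of $L_\nu$, every other minimizer is one of the $p_\nu$.

Suppose $x_0=a^t(x_s+O(\zeta))$. Then $a^{-2(t+N)}\Phi$ equals:

- $H/(H+1)+O(\zeta)$ at a minimizer of the first kind;
- $O(\zeta^2)$ at the nodes of time $t+N$;
- $H(a^k-1)^2+O(\zeta)(1+a^k)^2$ at the nodes of time $t+N+k$, $k\neq0$.

Since $|a^k-1|\ge\frac{1-a}{1+a}(1+a^k)$ for all integers $k\ne0$, statement 2 follows.

Finally, let $|x_0|\le2$ be arbitrary, and let $p_\nu$ be a minimizer. From $\Phi(p_\nu)\le\Phi(p_{\nu'})$ and $|p_{\nu'}-ap_\nu|=O(\zeta)|p_\nu|$ we get
$$(1-a^2)|p_\nu|\le2(1-a)a^N|x_0|+O(\zeta)(|p_\nu|+|x_0|).$$
Hence minimizers of both kinds satisfy $a^{-N}|x_N|\le(\frac2{1+a}+O(\zeta))|x_0|$. On a cheapest connection, $a^{-k}x_k$ lies on the segment from $x_0$ to $a^{-N}x_N$. Statement 3 follows because $2a/(1+a)<1$. ∎

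## IV. Theoretical Properties

### A. Accumulation of errors

For short horizons, and for gaps that are small but large compared with $\varepsilon$, inequality (4) is essentially the only restriction.

**Theorem 1.** Let $n\ge2$ and
$$\theta^N(1+\theta)\ge1.\tag{12}$$
There are $\bar g,\eta,\kappa>0$ depending only on $q,\gamma,N$, and for each $\sigma\in(0,1)$ there is $\bar\delta>0$, such that the following holds. Let $\delta_1+\delta_2\le\bar\delta$ and $m+1\le\max\{n,e^{\kappa^2n/4}\}$. Then every infinite sequence in $(0,\bar g]$ with
$$g_j<\hat g_j+\min\{\sigma\varepsilon,\ \eta\hat g_j\}\qquad(j\ge1)\tag{13}$$
is the gap sequence of an admissible run. Every problem (2) solved in this run has a unique minimizer, and the origin is exponentially stable for each closed loop.

*Proof.* The controller will alternate between plans that pull in opposite directions, executing only the first step of each. We must ensure that neither an abandoned plan nor a stored trajectory ever becomes preferable.

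*Step 1: a scalar trajectory.* By (12), $1-\theta^N\le\theta^{N+1}$. Therefore
$$\lim_{K\to\infty}\theta^{N+1}(G_K/G)^2=\frac{\theta^{N+1}}{(1-\theta^N)^2}>1.$$
Fix $K>N$ with $\theta^{N+1}(G_K/G)^2>1$. Define
$$\bar v_t=\alpha b^{K-t}\quad(0\le t\le K),\qquad\bar v_t=\alpha(-b)^{t-K}\quad(t\ge K),\qquad e_t=\sum_{k\ge t}\bar v_k^2,$$
with $\alpha>0$ chosen so that $e_0=1$.

The response satisfies $\bar y_t=b\bar v_tG_t$ for $t\le K$. For $t\ge K$, the quantity $b^{K-t}\bar y_t$ alternates between $\bar y_K$ and $\bar y_K+\alpha/b$, so $\bar y_t\ge b|\bar v_t|G_K$. In particular, $\bar y_t>0$ for $t\ge1$, and $\bar y_t=O(b^t)$.

Let $W_t=e_t-e_{t+N}$. If $t+N\le K$, then $W_t=\theta G\bar v_{t+N}^2$. In all cases, $W_t\le\theta^{-N}G\bar v_{t+N}^2$. Thus
$$\frac{\bar y_{t+N}^2}{GW_t}=\Big(\frac{G_{t+N}}G\Big)^2\quad(t+N\le K),\qquad\frac{\bar y_{t+N}^2}{GW_t}\ge\theta^{N+1}\Big(\frac{G_K}G\Big)^2\quad(t+N>K).$$
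This ratio equals $1$ at $t=0$, and its infimum over $t\ge1$ exceeds $1$. Moreover, $\inf_tW_t/e_t>0$. Hence there are $\kappa\in(0,1)$ and $\eta>0$ with
$$\frac{\bar y_N^2}G+e_N=1,\qquad(1-\kappa^2)\frac{\bar y_{t+N}^2}G+e_{t+N}\ge(1+\eta)e_t\quad(t\ge1).\tag{14}$$

*Step 2: the plans.* For $i\ge K$, plan $i$ has the inputs
$$\bar v^i_t=\bar v_t\quad(t\le i),\qquad\bar v^i_t=b^{i-t}\bar v_i\quad(i<t\le i+N),\qquad\bar v_t^i=0\quad(t>i+N).$$
Its positions $\bar z^i_t$ are the response to these inputs. Its labels are $\bar\lambda^i_t=1-\sum_{k<t}(\bar v^i_k)^2$ up to time $i+N+1$, and are multiplied by $\theta$ at each later step. They are nonnegative, since (12) gives
$$\bar\lambda^i_{i+N+1}=\bar v_i^2\Big(\frac1{1-\theta}-\sum_{k=0}^N\theta^{-k}\Big)=\bar v_i^2\,\frac{1+\theta-\theta^{-N}}{1-\theta}\ge0.$$

As a track, plan $K$ starts at time $N$, and plan $i>K$ starts at time $i+N$. These tracks satisfy the first inequality of (10) with no residual. Uniformly in $i$, their positions are $O(b^t)$ and their labels are $O(\theta^t)$.

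Let $\Phi^i_t$ be the score of plan $i$ from $\bar y_t$. We claim that, whenever the plan is present at time $t+N$,
$$\Phi^i_t=e_t\quad(t\le i+1),\qquad\Phi^i_t\ge e_t\quad(t>i+1).\tag{15}$$
For $t\le i+1$, we have $\bar z^i_t=\bar y_t$, and the next $N$ inputs of the plan form a cheapest connection. This gives the equality.

For $t\ge i+1$, the displacement $d^i_t=\bar z^i_{t+N}-b^N\bar y_t$ obeys
$$d^i_{t+1}=bd^i_t-b^N\bar v_t,\qquad d^i_{i+1}=Gb^{-N}\bar v_i.$$
So $b^{i+1-t}d^i_t$ alternates between $Gb^{-N}\bar v_i$ and $(Gb^{-N}+b^N)\bar v_i$. Consequently,
$$\Phi^i_t\ge\theta^{t-i-1}\Phi^i_{i+1}=\theta^{t-i-1}e_{i+1}=e_t.$$

*Step 3: the certificates.* There are $m+1$ unit vectors whose pairwise inner products are at most $\kappa$ in absolute value. If $m+1\le n$, take them orthonormal. Otherwise, draw them independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, the failure probability is at most $m(m+1)e^{-\kappa^2n/2}<1$. Let $\xi_0,\xi_1,\dots$ cycle through these vectors. We will obtain
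$$y^j_t=\sqrt{g_j}\,\bar y_t\,\xi_j,\tag{16}$$
whose gap is $g_j$ by (6). For $j=0$, take (16) as the given trajectory.

Choose $T>N$ with $1-\gamma^{T-N}\ge\sigma$. Put $\psi_t=\sum_{k=t}^{T-1}\gamma^k$, which is zero for $t\ge T$. Then $(\delta_1+\delta_2)\psi_N\ge\sigma\varepsilon$. Build $V^{j-1}$ by Lemma 1 from the following tracks:

- For $\max(0,j-m)\le l<j$, the positions $\sqrt{g_l}\,\bar y_t\xi_l$ with labels $g_le_t+\delta_2\psi_t$, starting at time $0$.
- For $i\ge K$, the positions $\sqrt{g_j}\,\bar z^i_t\xi_j$ with labels $g_j\bar\lambda^i_t-\delta_1\psi_t+\tau_j2^{-i}\theta^t$, with the starting times of Step 2.

The small number $\tau_j>0$ serves to break ties.

The first inequality of (10) holds because $0\le\psi_t-\psi_{t+1}\le\gamma^t$. The size bounds in (10), and $|y^j_t|\le\zeta b^t$, hold if $\bar g$ is small, $\tau_j\le\zeta^2/3$, and $\bar\delta=(1-\gamma)\zeta^2a^{2T}/3$. This choice of $\bar g$ depends only on $q,\gamma,N$.

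The directions involved are pairwise nonparallel, and $\bar y_t>0$ for $t\ge1$. So no other track meets a stored trajectory after time $0$. Along a stored trajectory, $U_t$ therefore equals its label for $t\ge1$, and is at most its label for $t=0$. This proves (9b). Condition (3e) holds because every $\mathcal S^j$ is the ball of radius $2$.

*Step 4: the closed loop.* We prove (16) by induction on $t$. By (15), plan $i=\max(t,K)$ has strictly the smallest score among the plans present. That score is at most
$$g_je_t-\delta_1\psi_{t+N}+\tau_j\theta^t.$$
By (14), stored trajectory $l$ has score $g_l+\delta_2\psi_N$ at $t=0$. For $t\ge1$, its score is at least $(1+\eta)g_le_t$. Here we use (14) and the inequality $|Y\xi_l-Y'\xi_j|^2\ge(1-\kappa^2)Y^2$ for real $Y,Y'$.

By (13),
$$g_j<g_l+(\delta_1+\delta_2)\psi_N\qquad\text{and}\qquad g_j<(1+\eta)g_l.$$
Since $\inf_te_t/\theta^t>0$, one sufficiently small $\tau_j$ makes plan $\max(t,K)$ the unique minimizer for all $t$. The first input of the connection to it is $\sqrt{g_j}\,\bar v_t\xi_j$, which completes the induction. Stability is statement 3 of Lemma 1. ∎

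With zero residuals, (13) allows every strictly decreasing sequence in $(0,\bar g]$. So neither convergence to the optimum nor any rate can be guaranteed.

With $m=1$ and $\varepsilon>0$, the gap can rise from any positive initial value to $\bar g$, however small $\varepsilon$ is. Once the gap exceeds $\varepsilon/\eta$, each increment on the way can be arbitrarily close to $\sigma\varepsilon$. Since $\sigma<1$ is arbitrary, neither the coefficient of $\delta_1$ nor that of $\delta_2$ in (4) can be reduced. With memory $m$, the same increment can occur every $m$ iterations.

### B. Contraction for long horizons

For $N\ge0$, define
$$\rho_N=\min\left\{1,\ \Big(\frac{b^N+b^{N+1}}{1-b^{2N+1}}\Big)^2\right\}.$$

**Theorem 2.** For all $n,N\ge1$, every admissible run satisfies
$$g_j\le\rho_{N-1}(\hat g_j+\varepsilon)\qquad(j\ge1).$$
In particular, if $\rho_{N-1}<1$, then $\limsup_jg_j\le\rho_{N-1}\varepsilon/(1-\rho_{N-1})$.

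*Proof.* Fix $j$ and let $V=V^{j-1}$. Add $\gamma^t\delta_1/(1-\gamma)$ to $U_t$, and keep the name $U_t$. The minimizers of (7) are unchanged, and (9a) now holds with no residual. Summing (3c) along the policy gives $V(x)+\delta_1/(1-\gamma)\ge P|x|^2$, so $U_t\ge0$.

Let $E_t$ be the minimal score along the closed loop. Use a stored trajectory as a candidate at time $0$, and sum (3d) from time $N$ on. Since $V\le c$ on that trajectory, we obtain
$$E_0\le\hat g_j+\varepsilon.\tag{17}$$
As in [1], shifting the optimal plan and appending the policy gives $E_{t+1}\le E_t-|v_t|^2$. Hence $g_j\le E_0$, which settles the case $\rho_{N-1}=1$. Assume from now on that $\rho_{N-1}<1$.

*Step 1: comparison with earlier plans.* Fix $\mu\in(0,1)$. Define a random terminal point $Z_t$, starting from $Z_0=z_0^*$. At each time, independently, put $\hat Z_t=z_t^*$ with probability $\mu$, and $\hat Z_t=Z_t$ otherwise. Let $Z_{t+1}=b\hat Z_t+w_t$ be the successor of $\hat Z_t$ under the policy, at time $t+N$. By (3b), $Z_t$ is always feasible in (7). Write
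$$D_t=Z_t-b^Ny_t,\quad\hat D_t=\hat Z_t-b^Ny_t,\quad S_t=\mathbb E|D_t|^2,\quad h_t=\mathbb ED_t,\quad\bar U_t=\mathbb E\,U_{t+N}(Z_t).$$
Optimality of $z^*_t$ gives $U_{t+N}(z_t^*)\le\bar U_t+(S_t-|d_t|^2)/G$. Together with (9a), this yields
$$\bar U_{t+1}+\mathbb E|w_t|^2\le\bar U_t+\frac\mu G(S_t-|d_t|^2).\tag{18}$$

*Step 2: the constants.* Put $s=\theta^N$ and
$$\hat\rho=\frac{b^{2N-2}}{(1-b)^2G^2}=\frac{(1+b)^2s}{b^2(1-s)^2}\le\rho_{N-1}<1.$$
Choose
$$\mu=\frac{(1-b)(1-s)}{1+bs},\qquad\beta=\mu Gb^{1-2N}-1=\frac{1+b}{b(1+bs)\hat\rho}-1\ge\frac{1-s}{b(1+bs)}.$$
Then
$$\frac\mu G=(1-b)^2+b(1-b)\mu,\qquad2b\beta\mu\ge1-b,\qquad(1-b)\Big(1+\frac{1-\mu}\beta\Big)\le\frac1G.\tag{19}$$
The first relation follows from $G=(1-s)/(1-b^2)$. For the second, $\hat\rho<1$ implies $4s\le(1-s)^2$. Hence $(1+bs)^2\le(1+s)^2\le2(1-s)^2$, and the lower bound on $\beta$ gives the claim. For the third, $1-\mu=(b+s)/(1+bs)$, so $(1-\mu)/\beta\le(b+s)/(1-s)$.

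*Step 3: a storage function.* We derive a dissipation inequality in the sense of [9]. Let $f_t=b^Nv_t=b^{2N-1}d_t/G$, so that $w_t=(D_{t+1}+f_t)-b\hat D_t$. Put
$$r_t=\mathbb E(D_{t+1}+f_t-\hat D_t)=h_{t+1}-(1-\mu)h_t-\beta f_t.$$
Apply the identity
$$|p-bp'|^2=b|p-p'|^2+(1-b)|p|^2-b(1-b)|p'|^2$$
with $p=D_{t+1}+f_t$ and $p'=\hat D_t$. Use Jensen's inequality on the first term, and drop $(1-b)|f_t|^2$. This gives
$$\mathbb E|w_t|^2\ge b|r_t|^2+(1-b)(S_{t+1}+2h_{t+1}^\top f_t)-b(1-b)\big((1-\mu)S_t+\mu|d_t|^2\big).\tag{20}$$
The cross term satisfies
$$
\begin{aligned}
2\beta h_{t+1}^\top f_t&=2|h_{t+1}|^2-2(1-\mu)h_{t+1}^\top h_t-2h_{t+1}^\top r_t\\
&\ge(1-\mu)(|h_{t+1}|^2-|h_t|^2)+2\mu|h_{t+1}|^2-2h_{t+1}^\top r_t\\
&\ge(1-\mu)(|h_{t+1}|^2-|h_t|^2)-\frac{|r_t|^2}{2\mu}.
\end{aligned}
$$
Insert this into (20). The coefficient of $|r_t|^2$ is then nonnegative, by the second relation of (19). Combining the result with (18) and the first relation of (19), we get
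$$\Psi_{t+1}+(1-b)^2|d_t|^2\le\Psi_t,\qquad\Psi_t=\bar U_t+(1-b)S_t+\frac{(1-b)(1-\mu)}\beta|h_t|^2\ge0.$$
Since $D_0=d_0$, the third relation of (19) gives $\Psi_0\le E_0$. By (6) and (8),
$$g_j=\frac{b^{2N-2}}{G^2}\sum_{t\ge0}|d_t|^2\le\hat\rho E_0.$$
Inequality (17) completes the proof. ∎

The same comparison works for general linear plants if we give up the explicit constant.

**Proposition 1.** Replace (1) by an unconstrained controllable plant $x_{t+1}=Ax_t+Bu_t$ with $\ell=x^\top Qx+u^\top Ru$ and $Q,R\succ0$. Use $F^j(x)=Ax+B\pi^j(x)$ in Definition 1. Let $K_*$ be the optimal discounted gain, and let $\Lambda=\sqrt\gamma(A+BK_*)$, which is Schur stable. There are constants $C,N_0$, depending only on $A,B,Q,R,\gamma$, such that every admissible run with $N\ge N_0$ satisfies
$$g_j\le C\|\Lambda^{N-1}\|^2(\hat g_j+\varepsilon).$$

*Proof.* Let $P$ be the Riccati matrix and $x^*$ the optimal trajectory. Put
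$$y_t=\gamma^{t/2}(x_t-x^*_t),\qquad v_t=\gamma^{t/2}(R+\gamma B^\top PB)^{1/2}(u_t-K_*x_t).$$
The gap is again $\sum|v_t|^2$, and $y_{t+1}=\Lambda y_t+\tilde Bv_t$ with $(\Lambda,\tilde B)$ controllable.

Let $G$ be the $N$-step Gramian of this pair. Replace $b^N$ by $\Lambda^N$, and $|d|^2/G$ by $\|d\|^2=d^\top G^{-1}d$. This norm is equivalent to the Euclidean norm uniformly in $N\ge n$. With these replacements, (17) and (18) remain valid for any $\mu\in(0,1)$. Moreover,
$$v_t=\tilde B^\top(\Lambda^{N-1})^\top G^{-1}d_t,\qquad D_{t+1}=\Lambda\hat D_t+\tilde Bw_t-f_t,\qquad f_t=\Lambda^N\tilde Bv_t.$$
Using a norm in which $\Lambda$ is a strict contraction, we obtain
$$\sum_{t<T}\mathbb E\|D_t\|^2\le C_1\Big(\|d_0\|^2+\sum_{t<T}\big(\mu\|d_t\|^2+\mathbb E|w_t|^2+|f_t|^2\big)\Big),$$
where $C_1\ge1$ is independent of $N,\mu,T$.

Take $\mu=1/(4C_1)$, and take $N$ so large that $|f_t|^2\le\mu\|d_t\|^2$. Summing (18) then gives
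$$\frac\mu2\sum_t\|d_t\|^2\le\bar U_0+\frac14\|d_0\|^2\le E_0.$$
The formula for $v_t$ and (17) give the claim. ∎

### C. Sharpness of the contraction factor

We return to the plant (1).

**Theorem 3.** Let $n\ge2$, $N\ge1$, $0<r<\rho_N$ and $M\ge1$. For every sufficiently small $g_0>0$, there is an admissible run of $M$ iterations, with zero residuals and memory one, such that
$$g_j=r^jg_0\qquad(0\le j\le M).$$
Every problem (2) solved in this run has a unique minimizer.

*Proof.* Put
$$\omega=\frac{1-b^{2N+1}}{(1+b)b^N}=(1-b)\Big(Gb^{-N}+\frac{b^N}{1+b}\Big),\qquad C=\frac{(Gb^{-N}+2)^2}G.$$
Choose $\Delta$ with $\max\{1,\omega^2\}<\Delta<1/r$. Then choose an integer $K\ge1$ with $\Delta+C/K<1/r$, and let $E_t=C+\Delta(K-t)$.

Let $\bar v_t=(-1)^t$ for $0\le t<K$, and $\bar v_t=0$ otherwise. Its response is $\bar y_t=(b^t-(-1)^t)/(1+b)$ for $0\le t\le K$. Hence $0<|\bar y_t|\le1$ for all $t\ge1$. We set $\bar y_t=0$ for $t<0$.

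For $0\le i<K$, plan $i$ starts at time $i+N$. For $i\le t<K$, its position at time $t+N$ is $b^N\bar y_t+d^i_t$, where
$$(-1)^id^i_t=\begin{cases}Gb^{1-N},&t=i,\\Gb^{-N},&t-i\text{ odd},\\Gb^{-N}+2b^N/(1+b),&t-i\ge2\text{ even}.\end{cases}$$
For $t\le K-2$, its input is $d^i_{t+1}-bd^i_t+b^N\bar v_t$. This equals $(-1)^ib^{-N}$ at $t=i$ and $(-1)^i\omega$ for $t>i$. Its label starts at $E_i-(d^i_i)^2/G$ and decreases by the square of the input at each of these steps. For $t\ge K-1$ its input is zero, and for $t\ge K$ its label is zero.

From $\bar y_t$, the score of plan $i$ is $E_i$ at $t=i$. If $i+1<K$, its score at $t=i+1$ is
$$E_i-\theta^{-N}(\theta G+1-G)=E_i-1.$$
For all $i<t<K$, its score is therefore at least
$$E_i-1-\omega^2(t-i-1)>E_t.$$
Since $E_t\ge C\ge(d^i_t)^2/G$, all labels are nonnegative. Thus the first inequality of (10) holds with no residual.

Add a plan $K$ with positions $\bar y_t$ and labels $0$ for $t\ge K+N$. At each time $t<K$, plan $t$ is then the unique best plan, and the connection to it begins with $\bar v_t$. For $t\ge K$, plan $K$ has score zero. No plan ever has position $0$, because $|d^i_t|\ge1>b^N|\bar y_t|$ and zero inputs preserve nonzero positions.

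Let $\xi_j$ alternate between two orthogonal unit vectors, and set
$$t_j=(M-j)(K+N),\qquad y^j_t=\sqrt{g_j/K}\ \bar y_{t-t_j}\,\xi_j.$$
This trajectory has gap $g_j$. Build $V^{j-1}$ by Lemma 1 from the following tracks:

- The trajectory $y^{j-1}$, with labels $\sum_{k\ge t}|v^{j-1}_k|^2$.
- The plans, delayed by $t_j$, with positions multiplied by $\sqrt{g_j/K}\,\xi_j$ and labels multiplied by $g_j/K$.

There are finitely many tracks, and each eventually has zero inputs and labels. So the size bounds of Lemma 1 hold for small $g_0$. The plans never meet $y^{j-1}$, which gives (9b).

It remains to check that the closed loop is $y^j$.

- For $t<t_j$, the only candidate is $y^{j-1}_{t+N}=0$, so the input is zero.
- For $t_j\le t<t_j+K$, the stored trajectory has label $g_{j-1}>g_jE_0/K$ at time $t+N$. Hence plan $t-t_j$ is the unique minimizer.
- For $t\ge t_j+K$, all labels are nonnegative and plan $K$ has score zero. The unique minimizer is therefore $b^Ny^j_t$, and the input is zero. ∎

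Theorems 2 and 3 show that the worst-case one-iteration ratio for exact certificates lies in $[\rho_N,\rho_{N-1}]$. Let $N_c$ be the least $N$ with $\rho_N<1$, or equivalently with
$$(1+b^N)(1+b^{N+1})<2.$$
A uniform contraction factor exists for $N>N_c$ and does not exist for $N<N_c$. Comparing the product with $(1+b^N)^2$ and $(1+b^{N+1})^2$ gives
$$\left|N_c-\frac{\ln(1+\sqrt2)}{\ln(1/b)}\right|<1.$$

### D. Realization by neural networks

We use Hornik's theorem [10] in the following form: on a compact set, networks with one tanh hidden layer approximate any $C^1$ function uniformly, together with its first derivatives.

**Corollary 1.** Take finitely many initial iterations of a run constructed in Theorem 1 or 3, and let $\delta'>0$. On $\mathcal X=\{|x|\le2\}$, there is an admissible run with the same memory and with residuals $\delta_1+\delta'$ and $\delta_2+\delta'$, whose gaps differ from the given ones by at most $\delta'$. In this run, $V^j=|\phi^j|^2$, and $\phi^j,\pi^j:\mathcal X\to\mathbb R^n$ are tanh networks with affine output layers.

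*Proof.* Consider one pair $V,F$ from Lemma 1 and a large integer $T$. Multiply $F$ by a continuous radial cutoff with values in $[0,1]$. Choose it to vanish on a ball about $0$ containing all $B_\nu$ of times greater than $T$. Let it equal $1$ outside a slightly larger ball that meets no other $B_\nu$. Also reset $V$ to $(P+1)|x|^2$ on the $B_\nu$ of times greater than $T+1$.

These changes tend to zero uniformly as $T\to\infty$. They preserve $|F(x)|<|x|$ and $V(F(x))<V(x)$ for $x\ne0$.

Now $\phi(x)=\sqrt{V(x)}\,x/|x|$ and $\pi(x)=F(x)-x$ are continuous. Near $0$ they equal $\sqrt{P+1}\,x$ and $-x$. After mollification, Hornik's theorem gives networks converging to them uniformly on $\mathcal X$ and in $C^1$ near $0$. Adjust the output biases so that the networks vanish at $0$.

For good approximations, (3a) and (3b) hold near $0$ by the $C^1$ convergence, and elsewhere by strictness and compactness. The policy also maps $\mathcal X$ into itself. With $c=5(P+1)$, every certified set is $\mathcal X$, so (3e) holds. We thus obtain network pairs converging uniformly to the original $V,\pi$. They eventually satisfy (3c) with residual $\delta_1+\delta'$.

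By statement 3 of Lemma 1, the restriction to $\mathcal X$ does not change the original solutions of (2). By compactness, limits of perturbed minimizers are original minimizers. Uniqueness and induction on $t$ then give convergence of the closed-loop state at each fixed time.

The same compactness argument gives $|x_{t+1}|\le\bar a|x_t|+o(1)$ uniformly on $\mathcal X$. The trajectories therefore converge uniformly in $t$. Hence their costs converge, and (3d) eventually holds with residual $\delta_2+\delta'$. ∎

## V. Numerical Example

Take $\gamma=0.99$ and $q=4\times10^{-4}$. Up to a constant factor in the cost, this describes a velocity-controlled point in the plane, sampled every $0.02$ s, with equal weights on position and velocity. Then $b\approx0.9796$ and $N_c=43$. Evaluating the formulas above gives the following worst-case behavior.

| Horizon | Behavior of admissible runs |
|---|---|
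| $N\le16$ | Arbitrarily small residuals can accumulate up to a fixed gap. |
| $N\le42$ | No uniform contraction factor exists, even for exact certificates. |
| $N\ge44$ | Every run approaches a gap of order $\varepsilon$ geometrically. |
| $N=60$ | The worst-case factor lies between $0.39$ and $0.42$, and $\limsup_j g_j\le0.71\,\varepsilon$. |

## VI. Summary and Future Direction

For the single integrator, the performance bound of [1] can be nearly attained iteration after iteration when (12) holds. Above the critical horizon, the same assumptions imply a contraction, whose factor we determined up to one step of the horizon. The results suggest two safeguards. A sufficiently long horizon forces progress, up to an error of order $\varepsilon$, on unconstrained linear-quadratic problems. At any horizon, imposing (3d) on the best trajectory found so far prevents accumulation, by the argument for (17).

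Our lower bounds concern what the certificate conditions guarantee. The certificates are steep and nonconvex, we give no bound on the network size, and we do not claim that gradient training would find them. We have not decided whether contraction holds at $N=N_c$. As $b\to1$, condition (12) covers horizons up to about $0.39N_c$. Whether arbitrarily small residuals can accumulate to a fixed level between that range and $N_c$ remains open.

## References

[1] W. Hashimoto, K. Hashimoto, M. Kishida, and S. Takai, "Reference-free iterative learning model predictive control with neural certificates," arXiv:2507.14025, 2025.

[2] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Autom. Control*, vol. 63, no. 7, 2018.

[3] U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate, and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," *IEEE Trans. Autom. Control*, vol. 68, no. 1, 2023.

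[4] W. Hashimoto, K. Hashimoto, and M. Kishida, "MM-LMPC: Multi-modal learning model predictive control via mode-specific terminal design and bandit-based exploration," arXiv:2609.15623, 2026.

[5] Y. Li, A. Karapetyan, J. Lygeros, K. H. Johansson, and J. Mårtensson, "Performance bounds of model predictive control for unconstrained and constrained linear quadratic problems and beyond," arXiv:2211.06187, 2022.

[6] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[7] B. Lesner and B. Scherrer, "Tight performance bounds for approximate modified policy iteration with non-stationary policies," arXiv:1304.5610, 2013.

[8] A. Greenbaum, V. Pták, and Z. Strakoš, "Any nonincreasing convergence curve is possible for GMRES," *SIAM J. Matrix Anal. Appl.*, vol. 17, no. 3, 1996.

[9] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

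[10] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks*, vol. 4, no. 2, 1991.
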